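# ONE RIDGE REGRESSION GIVES THE TRAINING-LOSS FLOOR FOR STABLE MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stable two-layer ReLU network with bounded outputs gains little from fitting sparse outliers in the interior of its sample. Anonymous (2027) bound the gain on $N$ interior points in dimension $m$ by $N^{-(m+3)/(2m+3)}$, up to logarithms. Their proof combines a uniform approximation theorem from discrepancy theory, a metric entropy bound, mixed-tail generic chaining and localization. We give a short proof that needs none of these. Monotonicity of the ReLU derivative shows that a single ridge regression of low rank nearly reproduces every neuron. Cauchy–Schwarz and a union bound over single neurons then control the expected gain, and a one-variable convexity inequality supplies the tail. The proof is self-contained and holds for every design. It recovers the full dependence on the corruption rate, amplitude, budget, output bound and confidence level, with a smaller power of the logarithm.

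## 1 INTRODUCTION

Stability under a large step size limits the weighted path norm of a two-layer ReLU network (Liang et al., 2025; 2026). On samples of large half-space depth, the network is therefore an affine function plus a combination of neurons with bounded total coefficient. Theorem 5 of Anonymous (2027), which we call the source paper, shows that no bounded predictor of this form can profit much from sparse outliers.

The source paper proves this by covering the whole class of predictors at every scale. The covers come from the approximation theorem of Siegel (2023), which in turn uses Haussler's packing lemma and geometric discrepancy. The scales are joined by the chaining theorem of Dirksen (2015).

Covering the class is avoidable. A linear map that nearly reproduces each neuron also nearly reproduces their convex combinations, so it is enough to study one neuron at a time.

> **Informal version of Theorem 1.** Fix any $N$ points in the unit ball of $\mathbb R^m$, and suppose that the clean signal belongs to the class. With high probability, every predictor in the class pays the loss of the clean signal plus half its own squared error, less a remainder. At fixed parameters the remainder is $O\big(N^{-(m+3)/(2m+3)}(\log N)^{m/(2m+3)}\big)$.

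The exponent comes from one trade-off. At scale $s$ we construct a linear smoother of rank $O(s^{-m})$ whose root mean square error on each neuron is $O(s^{3/2})$. With noise variance $\sigma^2$ and coefficient budget $C$, the smoothed part of a predictor gains about $\sigma^2s^{-m}/N$. The rest gains about $C\sigma s^{3/2}/\sqrt N$. Equating the two gives the rate.

**Related work.** The theorem, its reduction to an offset inequality and its two extensions belong to the source paper, whose proof is the only earlier one we know. Parhi & Nowak (2023) and Yang & Zhou (2023) obtain the same exponent for regression with shallow networks through covering numbers.

Three of our ideas have earlier sources.

- *Splitting the noise along a low-dimensional space* replaces entropy calculations in the Lasso analysis of Dalalyan et al. (2017); see also Ortelli & van de Geer (2021). They use an orthogonal projection and Gaussian noise. For sparse outliers we also need small residuals in the sup norm, which a ridge penalty provides.
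- *Linearizing a neuron in its parameter* gives the Kolmogorov width bound of Siegel & Xu (2024) under Lebesgue measure. For arbitrary measures, Matoušek (1996) and Siegel (2023) choose expansion points by combinatorial packing. We use instead the polytope approximation device of Dudley (1974) and Bronshtein & Ivanov (1975), written with the map "identity plus gradient" of Minty (1962).
- *Passing from a mean to a Bernstein tail* is the purpose of the inequalities of Talagrand (1996) and Klein & Rio (2005). Kanade et al. (2022) prove such an inequality for offset processes in the sense of Liang, Rakhlin & Sridharan (2015). We prove the version we need directly, one coordinate at a time, in the spirit of Maurey (1991) and Samson (2007).

No result from these papers is assumed below.

**Roadmap.** Section 2 fixes the model, Section 3 states the results, and Section 4 compares the two proofs. The appendices contain all arguments in full.

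## 2 SETUP

We condition on the design and let $x_1,\dots,x_N$, with $N\ge1$, be the deep samples. All we use is that they lie in the unit ball of $\mathbb R^m$. The norm $\|\cdot\|$ and the inner product are Euclidean and unnormalized. We write $a\lesssim b$ if $a\le c_mb$ for a constant depending only on $m$.

### 2.1 RESPONSES AND OUTLIERS

The response vector is $Y=v_0+\xi$, where $v_0\in\mathbb R^N$ is the clean signal. In the *outlier model* the $\xi_i$ are independent, equal to each of $\pm A$ with probability $\varepsilon/2$, and zero otherwise. Here $A,\varepsilon>0$. The proof needs only the following:

$$\xi_1,\dots,\xi_N\text{ are independent},\qquad \mathbb E\xi_i=0,\qquad |\xi_i|\le A,\qquad \mathbb E|\xi_i|\le A\varepsilon. \tag{1}$$

In particular $\mathbb E\xi_i^2\le\sigma^2:=A^2\varepsilon$. The training loss and the clean error are

$$L(v):=\|v-Y\|^2/N,\qquad E(v):=\|v-v_0\|^2/N.$$

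In the outlier model $L(v_0)=A^2\hat\varepsilon$, where $\hat\varepsilon$ is the fraction of corrupted responses.

### 2.2 THE CLASS

For $C>0$, let $V(C)$ consist of the vectors

$$\Big(\int(u^\top x_i-t)_+\,d\mu(u,t)\Big)_{i\le N},$$

where $\mu$ is a signed measure on $\mathbb S^{m-1}\times[-1,1]$ of total variation at most $C$. Let $\mathcal A$ be the space of sample vectors of affine functions, so $\dim\mathcal A\le m+1$. For $M>0$ put

$$\mathcal K:=(V(C)+\mathcal A)\cap[-M,M]^N,\qquad \mathcal H:=\mathcal K-\mathcal K\subseteq(V(2C)+\mathcal A)\cap[-2M,2M]^N.$$

Both sets are compact and convex, because $V(C)$ is the convex hull of a compact subset of $\mathbb R^N$.

The certified class of the source paper is $\mathcal K$ at a particular budget $C=C_T^{\rm sq}$. Its hypotheses (A3) and $0<\eta\le1$ ensure that $N\ge1$ and $0<C<\infty$. We treat every such $C$. Appendix E recalls the budget and why stable networks lie in the class.

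## 3 MAIN RESULTS

### 3.1 THE FLOOR

Set

$$\alpha:=\frac{m+3}{2m+3},\qquad \beta:=2-2\alpha=\frac{2m}{2m+3},\qquad \gamma:=\frac{m+3}{2m+2},\qquad \ell:=\log\Big(e+\frac{CN}{A}\Big).$$

**Theorem 1 (Training-loss floor).** *Assume (1) and let $\delta\in(0,1)$. For a suitable $c_m$ depending only on $m$, define*

$$\Delta:=c_m\Big[C^\beta\Big(\frac{A^2\varepsilon}{N}\Big)^{\alpha}\ell^{1-\alpha}+A\min\{M,CN^{-\gamma}\}+\frac{A^2\varepsilon}{N}\Big]+(48A^2\varepsilon+24AM)\frac{\log(1/\delta)}{N}. \tag{2}$$

*With probability at least $1-\delta$,*

$$\frac2N\langle\xi,h\rangle\le\frac{\|h\|^2}{2N}+\Delta\qquad\text{for all }h\in\mathcal H. \tag{3}$$

*In the outlier model, if $v_0\in\mathcal K$, then on the same event*

$$L(v)\ge A^2\hat\varepsilon+\tfrac12E(v)-\Delta\qquad\text{for all }v\in\mathcal K. \tag{4}$$

**Comparison with the original remainder.** Theorem 5 of the source paper is (4) with a remainder bounded by

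$$c_m\mathcal L_T\Big[C^\beta\Big(\frac{A^2\varepsilon}{N}\Big)^\alpha+A(M+C)N^{-\gamma}+(A^2\varepsilon+AM)\frac{m+\log(1/\delta)}N\Big], \tag{5}$$

where $\mathcal L_T\ge L_N:=\log\big(e+(2M+4C)\sqrt{N/(2AM)}\big)$. Since $(2M+4C)^2\ge32MC$, we have $\ell\le2L_N$. Since $\alpha>\frac12$, it follows that $\ell^{1-\alpha}\le2L_N^\alpha\le2\mathcal L_T$.

Thus (2) is bounded by (5) for all values of the parameters, up to the unspecified $c_m$. The same termwise comparison bounds (2) by the sharper display (18) in the source paper's appendix.

### 3.2 EXTENSIONS

Inequality (3) also yields Theorems C.5 and F.6 of the source paper.

**Corollary 2 (Clean signal outside the class).** *Let $v^\dagger$ be the projection of $v_0$ onto $\mathcal K$. On the event (3), every $v\in\mathcal K$ satisfies*

$$L(v)-L(v^\dagger)\ge\tfrac12\big(E(v)-E(v^\dagger)\big)-\Delta.$$

**Corollary 3 (Label flips).** *Obtain $\tilde y\in\{0,1\}^N$ by flipping fixed labels independently with probability $\varepsilon$. Let*

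$$L^{\log}(v):=\frac1N\sum_i\big[\log(1+e^{v_i})-\tilde y_iv_i\big],\qquad \kappa:=\frac{e^M}{(1+e^M)^2},$$

*and let $v^*$ minimize $\mathbb EL^{\log}$ over $\mathcal K$. With probability at least $1-\delta$, every $v\in\mathcal K$ satisfies*

$$L^{\log}(v)-L^{\log}(v^*)\ge\frac{\kappa}{4N}\|v-v^*\|^2-\frac\kappa2\Delta',$$

*where $\Delta'$ is (2) with $(A,\varepsilon)$ replaced by $(1/\kappa,2\varepsilon)$.*

## 4 DISCUSSION

**What has been replaced.**

| Task | Source paper | Here |
|---|---|---|
| Handle an arbitrary design | Siegel's theorem, through packing and discrepancy | A grid on the image of a monotone map |
| Pass from neurons to networks | Sup-norm entropy of the class | Linearity of one smoother |
| Bound the noise process | Generic chaining in two metrics, then a critical radius | Cauchy–Schwarz and one union bound |
| Obtain the confidence term | Dirksen's tail bound | A one-variable inequality, iterated |

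**Scope.** We have not optimized $c_m$, and we do not claim that the remaining logarithm is necessary. The source paper's separate propositions on the uniform ball and the sphere play no part in its Theorem 5 and are not revisited.

## A GUIDE TO THE PROOFS

Appendix B is deterministic: it linearizes the neurons (Lemma B.1) and builds the smoother (Lemma B.2). Appendix C uses the smoother to bound

$$W:=\mathbb E\max_{h\in\mathcal H}\Big\{2\langle\xi,h\rangle-\tfrac18\|h\|^2\Big\}$$

in Lemma C.1, and converts this mean into a tail bound in Lemma C.2. Appendix D deduces the statements of Section 3. Appendix E is needed only to apply them to networks.

**Notation.** Put $z_i:=(x_i,-1)$, so that $\|z_i\|\le\sqrt2$ and $\|z_i\|_\infty=1$. For $\theta\in\mathbb R^{m+1}$, let $J_\theta$ be the $N\times(m+1)$ matrix with rows $\mathbf 1\{z_i^\top\theta>0\}z_i^\top$. The sample vector of a neuron is

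$$\varphi_\theta:=\big((z_i^\top\theta)_+\big)_{i\le N}=J_\theta\theta.$$

Let $\Theta:=\{\theta:\|\theta\|_\infty=1\}$ be the surface of the cube. Each $(u,t)\in\mathbb S^{m-1}\times[-1,1]$ equals $c\theta$ for some $\theta\in\Theta$ and $0<c\le1$, and $\varphi_{c\theta}=c\varphi_\theta$. Hence

$$|\langle y,g\rangle|\le2C\sup_{\theta\in\Theta}|\langle y,\varphi_\theta\rangle|\qquad\text{for all }g\in V(2C),\ y\in\mathbb R^N. \tag{6}$$

## B GEOMETRY-SIDE PROOFS: ONE SMOOTHER FOR ALL NEURONS

### B.1 Linearizing a neuron

**Lemma B.1 (Linearization).** *For $s\in(0,1]$ there is a set $\Theta_s\subset\Theta$ with $|\Theta_s|\lesssim s^{-m}$ such that each $\theta\in\Theta$ has a representative $\theta'\in\Theta_s$ with*

$$\|\theta-\theta'\|\le s,\qquad \|\varphi_\theta-J_{\theta'}\theta\|^2\le\sqrt2\,Ns^3.$$

*Proof. Step 1 (monotonicity).* Let $G(\theta)\in[-1,1]^{m+1}$ be the average of the rows of $J_\theta$. Given $\theta$ and $\theta'$, let $D$ be the set of indices $i$ for which exactly one of $z_i^\top\theta$ and $z_i^\top\theta'$ is positive. Then

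$$\langle\theta-\theta',G(\theta)-G(\theta')\rangle=\frac1N\sum_{i\in D}|z_i^\top(\theta-\theta')|. \tag{7}$$

*Step 2 (the grid).* Consider one of the $2(m+1)$ faces of $\Theta$. On it, let $\Lambda(\theta)\in[-2,2]^m$ be $\theta+G(\theta)$ with the coordinate that defines the face deleted. Partition $[-2,2]^m$ into $\lesssim s^{-m}$ cells of diameter at most $s$. For each cell that meets the image of $\Lambda$, choose one parameter of the face mapped into it. These choices, over all faces, form $\Theta_s$.

Let $\theta'$ be the parameter chosen for the face and cell of $\theta$. The deleted coordinate of $\theta-\theta'$ is zero, so (7) and Cauchy–Schwarz give

$$\|\theta-\theta'\|^2+\frac1N\sum_{i\in D}|z_i^\top(\theta-\theta')|\le\|\theta-\theta'\|\,\|\Lambda(\theta)-\Lambda(\theta')\|\le s\|\theta-\theta'\|.$$

Both terms on the left are nonnegative. Therefore $\|\theta-\theta'\|\le s$ and $\sum_{i\in D}|z_i^\top(\theta-\theta')|\le Ns^2$.

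*Step 3 (the error).* The vector $r:=(J_\theta-J_{\theta'})\theta$ vanishes outside $D$. For $i\in D$, zero lies between $z_i^\top\theta$ and $z_i^\top\theta'$, so

$$|r_i|=|z_i^\top\theta|\le|z_i^\top(\theta-\theta')|\le\sqrt2\,s.$$

Thus $\|r\|^2\le\|r\|_\infty\|r\|_1\le\sqrt2\,Ns^3$. □

### B.2 The ridge smoother

**Lemma B.2 (Smoother).** *Let $s\in(0,1]$ and $\rho:=\sqrt{Ns^3}$. There is a symmetric matrix $S$, with $0\preceq S\preceq I$ and $\operatorname{rank}S\lesssim s^{-m}$, whose residuals $\psi_\theta:=(I-S)\varphi_\theta$ satisfy*

$$\|\psi_\theta\|\le2\rho,\qquad \|\psi_\theta\|_\infty\lesssim s^{1-m/2}\qquad\text{for all }\theta\in\Theta.$$

*Proof. Step 1 (features).* Partition the unit ball into $\lesssim s^{-m}$ cells of diameter at most $s$. Let $Q$ be the orthogonal projection of $\mathbb R^N$ that averages over the samples in each cell. Neurons with $\theta\in\Theta$ are $\sqrt m$-Lipschitz in $x$, so $\|(I-Q)\varphi_\theta\|_\infty\lesssim s$.

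Form a matrix $\Phi$ by placing side by side the blocks

$$(I-Q)\,[\,\varphi_{\theta'},\ sJ_{\theta'}\,],\qquad \theta'\in\Theta_s.$$

It has $\lesssim s^{-m}$ columns and entries of size $\lesssim s$. Its rows therefore have norm $\lesssim s^{1-m/2}$. Define

$$S:=Q+\Phi(\Phi^\top\Phi+\rho^2I)^{-1}\Phi^\top.$$

Both summands are symmetric, with spectrum in $[0,1]$ and rank $\lesssim s^{-m}$. Their ranges are orthogonal because $Q\Phi=0$. This proves the claims about $S$.

*Step 2 (residuals).* Fix $\theta$ and put $y:=(I-Q)\varphi_\theta$. Since $\Phi^\top y=\Phi^\top\varphi_\theta$, we have $\psi_\theta=y-\Phi\hat b$, where $\hat b$ minimizes the ridge objective $\|y-\Phi b\|^2+\rho^2\|b\|^2$.

Compare $\hat b$ with the vector $b$ that equals $(1,(\theta-\theta')/s)$ on the block of the representative $\theta'$ and vanishes elsewhere. It satisfies $\|b\|^2\le2$ and $y-\Phi b=(I-Q)(\varphi_\theta-J_{\theta'}\theta)$. By Lemma B.1,

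$$\|\psi_\theta\|^2+\rho^2\|\hat b\|^2\le(\sqrt2+2)\rho^2\le4\rho^2.$$

So $\|\psi_\theta\|\le2\rho$ and $\|\hat b\|\le2$. The bound on the rows of $\Phi$ now gives $\|\psi_\theta\|_\infty\le\|y\|_\infty+\|\Phi\hat b\|_\infty\lesssim s^{1-m/2}$. □

## C NOISE-SIDE PROOFS: THE MEAN AND THE TAIL

We use two elementary facts. First, (1) gives $\mathbb E\|U^\top\xi\|^2\le\sigma^2\|U\|_F^2$ for every fixed matrix $U$, where $\|\cdot\|_F$ is the Frobenius norm. Second, $e^x\le1+x+x^2$ on $[-1,1]$, so

$$\log\mathbb Ee^{X}\le\mathbb EX+\mathbb EX^2\qquad\text{whenever }|X|\le1. \tag{8}$$

### C.1 The mean

**Lemma C.1 (Expected gain).** *Under (1),*

$$W\lesssim\sigma^{2\alpha}(C^2N\ell)^{1-\alpha}+\sigma^2+AN\min\{M,CN^{-\gamma}\}.$$

*Proof.* Take $S$, $\rho$ and $\psi_\theta$ from Lemma B.2, at a scale $s$ chosen in Step 3. Write $Z(\theta):=|\langle\xi,\psi_\theta\rangle|$.

*Step 1 (reduction to one neuron).* Let $P$ be the orthogonal projection onto $(I-S)\mathcal A$; its rank is at most $m+1$. Put $U:=S+P(I-S)$, so that $\|U\|_F^2\lesssim s^{-m}$. For $h=g+a\in\mathcal H$, with $g\in V(2C)$ and $a\in\mathcal A$,

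$$h-Uh=(I-P)(I-S)h=(I-P)(I-S)g.$$

By Cauchy–Schwarz, $2\langle\xi,Uh\rangle-\frac18\|h\|^2\le8\|U^\top\xi\|^2$. By (6),

$$|\langle\xi,h-Uh\rangle|\le2C\Big(\sup_\Theta Z+2\rho\|P\xi\|\Big).$$

Taking expectations,

$$W\lesssim\sigma^2s^{-m}+C\sigma\rho+C\,\mathbb E\sup_\Theta Z. \tag{9}$$

*Step 2 (one union bound).* Let $\tau:=\min\{1,A/(CN)\}$. The set $\Theta_\tau$ of Lemma B.1 is a $\tau$-net of $\Theta$ with $\log(2|\Theta_\tau|)\lesssim\ell$. Let $\omega:=\sup_\Theta\|\psi_\theta\|_\infty$ and $1/\lambda:=A\omega+\sigma\rho/\sqrt\ell$. Independence and (8) give $\mathbb Ee^{\pm\lambda\langle\xi,\psi_\theta\rangle}\le e^{4\lambda^2\sigma^2\rho^2}$. Summing over the net and both signs, and applying Jensen's inequality,

$$\mathbb E\max_{\Theta_\tau}Z\le\frac{\log(2|\Theta_\tau|)}\lambda+4\lambda\sigma^2\rho^2\lesssim\sigma\rho\sqrt\ell+A\ell s^{1-m/2}.$$

Moving $\theta$ to the net changes each entry of $\varphi_\theta$ by at most $\sqrt2\tau$. It therefore changes $Z(\theta)$ by at most

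$$\sqrt2\tau\|(I-S)\xi\|_1\le\sqrt2\tau\big(\|\xi\|_1+\sqrt N\|S\xi\|\big).$$

Up to a constant, the contribution of this error to (9) is at most

$$C\tau NA\varepsilon+C\tau\sqrt N\,\sigma s^{-m/2}\le\sigma^2+\sigma^2s^{-m}+C^2\tau^2N\le2\sigma^2s^{-m}+AC.$$

Altogether,

$$W\lesssim\sigma^2s^{-m}+C\sigma\sqrt{N\ell s^3}+AC\ell s^{1-m/2}+AC. \tag{10}$$

*Step 3 (the scale).* Let $s$ be the largest number in $(0,1]$ such that

$$C^2N\ell\,s^{2m+3}\le\sigma^2. \tag{11}$$

Since $1-\alpha=m/(2m+3)$, this choice gives $\sigma^2s^{-m}\le\sigma^2+\sigma^{2\alpha}(C^2N\ell)^{1-\alpha}$.

If $s^{-m}>N$, then $W\le8\mathbb E\|\xi\|^2\le8\sigma^2s^{-m}$ and we are done. Suppose that $s^{-m}\le N$. By (11), the second term of (10) is at most the first. For the third term, note that

$$\ell\le\log\Big(e+\frac{CN}As^{2m+2}\Big)+(2m+2)\log\frac1s\lesssim\frac{CN}As^{2m+2}+s^{-1/(m+1)}.$$

Using (11) and the identity $\frac m2-1+\frac1{m+1}=m(1-\gamma)\ge0$, we obtain

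$$AC\ell s^{1-m/2}\lesssim\sigma^2s^{-m/2}+ACs^{-m(1-\gamma)}\le\sigma^2s^{-m}+ACN^{1-\gamma}.$$

Hence $W\lesssim\sigma^2s^{-m}+ACN^{1-\gamma}$. The box constraint also gives $W\le4M\,\mathbb E\|\xi\|_1\le4AMN$, which accounts for the minimum. □

### C.2 The tail

**Lemma C.2 (From the mean to the tail).** *Assume (1) and let $1/\lambda:=12AM+24\sigma^2$. Then*

$$\mathbb E\exp\Big(\lambda\max_{h\in\mathcal H}\big\{\langle\xi,h\rangle-\tfrac14\|h\|^2\big\}\Big)\le e^{\lambda W}.$$

*Proof.* We change one maximum into the other, one coordinate at a time. For $0\le k\le N$ let

$$F_k:=\max_{h\in\mathcal H}\Big\{\sum_{i\le k}\big(\xi_ih_i-\tfrac14h_i^2\big)+\sum_{i>k}\big(2\xi_ih_i-\tfrac18h_i^2\big)\Big\}.$$

Then $\mathbb EF_0=W$, and $F_N$ is the maximum in the statement. Write $\mathbb E_k$ for expectation over $\xi_k$ alone.

*Step 1 (one coordinate).* Fix $k\ge1$ and all $\xi_i$ with $i\ne k$. For a continuous function $w$ on $\mathcal H$ that does not involve $\xi_k$, we can write $F_{k-1}=f(2\xi_k)$ and $F_k=g(\xi_k)$, where

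$$f(t):=\max_{h\in\mathcal H}\{w(h)+th_k\},\qquad g(t):=\max_{h\in\mathcal H}\{w(h)+th_k-\tfrac18h_k^2\}.$$

Both functions are convex and $2M$-Lipschitz, and $g\le f$. Let $p$ be the $k$-th coordinate of a maximizer for $g(0)$. Evaluating at that maximizer shows

$$g(t)\ge g(0)+pt,\qquad f(0)\ge g(0)+p^2/8.$$

Put $X:=g(\xi_k)-g(0)$. Then $|X|\le2AM$, $X-p\xi_k\ge0$ and $X+p\xi_k\le4AM$. Thus $X^2-p^2\xi_k^2\le4AM(X-p\xi_k)$. Since $\xi_k$ is centered,

$$\mathbb E_kX\ge0,\qquad \mathbb E_kX^2\le4AM\,\mathbb E_kX+\sigma^2p^2.$$

Apply (8) to $\lambda X$, using $4AM\lambda\le\frac13$ and $\lambda\sigma^2\le\frac1{24}$:

$$\begin{aligned}\frac1\lambda\log\mathbb E_ke^{\lambda F_k}&\le g(0)+\tfrac43\mathbb E_kX+\tfrac1{24}p^2\\&=\tfrac23\,\mathbb E_k\big[2g(\xi_k)-g(0)\big]+\tfrac13\big[g(0)+p^2/8\big]\\&\le\tfrac23\,\mathbb E_kf(2\xi_k)+\tfrac13f(0)\ \le\ \mathbb E_kF_{k-1}.\end{aligned}$$

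The last line uses convexity twice: $2g(t)-g(0)\le g(2t)\le f(2t)$, and $f(0)\le\mathbb E_kf(2\xi_k)$.

*Step 2 (iteration).* Step 1 says that $\mathbb E_k\exp\big(\lambda(F_k-\mathbb E_kF_{k-1})\big)\le1$. Let $W_k:=\mathbb E[F_k\mid\xi_1,\dots,\xi_k]$. By independence, $W_k-W_{k-1}$ is the average of $F_k-\mathbb E_kF_{k-1}$ over $\xi_{k+1},\dots,\xi_N$. Jensen's inequality therefore gives $\mathbb E_ke^{\lambda(W_k-W_{k-1})}\le1$.

Consequently $\mathbb Ee^{\lambda W_k}\le\mathbb Ee^{\lambda W_{k-1}}$ for every $k$. The lemma follows because $W_N=F_N$ and $W_0=W$. □

## D LOSS-SPECIFIC PROOFS

Once (3) is established, the deductions are those of the source paper.

*Proof of Theorem 1.* By Lemma C.2 and Markov's inequality, with probability at least $1-\delta$,

$$\max_{h\in\mathcal H}\big\{\langle\xi,h\rangle-\tfrac14\|h\|^2\big\}\le W+(12AM+24\sigma^2)\log(1/\delta).$$

Multiply by $2/N$ and insert Lemma C.1 with $\sigma^2=A^2\varepsilon$. This is (3). Expanding the square gives

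$$L(v)=L(v_0)+E(v)-\tfrac2N\langle\xi,v-v_0\rangle. \tag{12}$$

If $v,v_0\in\mathcal K$, then (3) at $h=v-v_0$ turns (12) into (4). □

*Proof of Corollary 2.* Put $h:=v-v^\dagger$. By (12) and (3),

$$L(v)-L(v^\dagger)\ge E(v)-E(v^\dagger)-\frac{\|h\|^2}{2N}-\Delta.$$

Projection onto a convex set satisfies $\langle v^\dagger-v_0,h\rangle\ge0$, so $\|h\|^2/N\le E(v)-E(v^\dagger)$. □

*Proof of Corollary 3.* The vector $\xi:=(\tilde y-\mathbb E\tilde y)/\kappa$ satisfies (1) with parameters $(1/\kappa,2\varepsilon)$, and

$$L^{\log}(v)=\mathbb EL^{\log}(v)-\tfrac\kappa N\langle\xi,v\rangle.$$

On $[-M,M]^N$ the function $\mathbb EL^{\log}$ is $(\kappa/N)$-strongly convex. Its value at $v\in\mathcal K$ thus exceeds its value at $v^*$ by at least $\kappa\|v-v^*\|^2/(2N)$. Bound the linear term by (3) at $h=v-v^*$, multiplied by $\kappa/2$. □

## E FROM STABLE NETWORKS TO THE CLASS

This appendix restates the containment argument of the source paper, which builds on Liang et al. (2025; 2026). Theorem 1 does not depend on it.

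**The budget.** Let the full sample $X_1,\dots,X_n$ have radius $R\le1$, with responses bounded in absolute value by $B_0+A$. Write $\mathbb E_n$ for the sample average. For $T>0$, the deep region $\Omega_T$ consists of the points $x$ such that every closed half-space containing $x$ holds at least $Tn$ samples. It is an intersection of half-spaces and lies in the unit ball. The points $x_1,\dots,x_N$ are the samples in $\Omega_T$.

For a unit vector $u$, give the hyperplane $u^\top x=t$ the weight

$$q(u,t):=\mathbb E_n(u^\top X-t)_+\cdot\big\|\mathbb E_n[(X,-1)\mathbf 1\{u^\top X>t\}]\big\|.$$

Let $q_{\min}$ be its infimum over oriented hyperplanes meeting $\Omega_T$. Assumption (A3) of the source paper says that $q_{\min}>0$ and $N\ge1$. For a step size $0<\eta\le1$, the budget is

$$C_T^{\rm sq}:=\frac{1/\eta-1+(R+1)(M+B_0+A)}{2q_{\min}}.$$

**Lemma E.1 (Containment).** *Assume (A3). Let $f(x)=b_0+\sum_ka_k(w_k^\top x-b_k)_+$ have no sample on a kink, and let $|f(X_i)|\le M$ for all $i\le n$. Suppose that the parameter Hessian of $\mathbb E_n(f(X)-Y)^2$ has largest eigenvalue at most $2/\eta$. Then $(f(x_i))_{i\le N}\in\mathcal K$ with $C=C_T^{\rm sq}$.*

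*Proof.* The Hessian equals $2\mathbb E_n[\nabla f\nabla f^\top]+2\mathbb E_n[(f-Y)\nabla^2f]$. At each sample, $\nabla^2f$ is block diagonal over neurons, with blocks of norm at most $\|(X_i,-1)\|\le R+1$. Hence

$$\|\mathbb E_n\nabla f\|^2\le\lambda_{\max}\big(\mathbb E_n[\nabla f\nabla f^\top]\big)\le1/\eta+(R+1)(M+B_0+A).$$

The coordinate $b_0$ contributes $1$ to the left side. By $x^2+y^2\ge2xy$, a neuron with $w_k\neq0$ contributes at least

$$2|a_k|\|w_k\|\,q\big(w_k/\|w_k\|,\,b_k/\|w_k\|\big).$$

The neurons whose kinks meet $\Omega_T$ therefore satisfy $\sum|a_k|\|w_k\|\le C_T^{\rm sq}$. Their normalized offsets lie in $[-1,1]$, so together they give a vector of $V(C_T^{\rm sq})$. Every other neuron is affine on the convex set $\Omega_T$. The output bound supplies the box constraint. □
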